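# How Many Rounds Does an Explainable Boosting Machine Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Explainable boosting machines (EBMs) fit additive models by repeatedly computing one residual histogram per feature. Recent inference theory for EBMs parallelizes this computation, but describes only the limit of infinitely many rounds. We determine how few rounds any algorithm of this kind can use. Consider $p$ Lipschitz components, a design density bounded above and below, and $B$ rounds in which $q$ candidate models are evaluated in parallel. With noiseless histograms, the minimax squared error is
$$p\,\min\{1,p/q\}^2\,(qB)^{-B},$$
up to a factor $C^{\pm B}$, for all $p\ge2$, $q$ and $B$. A single model therefore needs exactly $(2/3+o(1))\log n/\log\log n$ rounds to reach the statistical rate $pn^{-2/3}$. That many rounds also suffice on a sample of size $n$, whereas Boulevard averaging can need polynomially many. Below the threshold, feature-wise intervals of the optimal width have worst-case coverage tending to zero. The same collapse occurs, at half the threshold, when every histogram is computed on a fresh sample.

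## 1 Introduction

Additive models are widely used when a prediction has to be inspected, because the whole model can be drawn as one curve per feature. EBMs (Lou et al., 2012; Nori et al., 2019) learn these curves by boosting univariate histogram trees. Each tree sees only the count and the residual sum in each bin of its own feature. Dependence between features is never tabulated, so it has to be undone by iteration.

Fang, Tan, Pipping-Gamón and Hooker (2026) combine EBMs with the Boulevard averaging of Zhou and Hooker (2022), and fit all features in parallel. For Lipschitz components and a bounded design density, they state a squared error of $O(pn^{-2/3})$ and feature-wise intervals of width $\Theta(n^{-1/3})$. These statements concern the limit in which the number of rounds tends to infinity. We ask: *how many rounds must be run before such guarantees become possible, and how much can more parallelism help?*

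For a general well-conditioned linear system, accuracy $1/\mathrm{poly}(n)$ takes $\Theta(\log n)$ matrix–vector products, even with randomization (Dereziński et al., 2026; Shamir, 2026). For additive Gaussian processes, Zou and Ding (2024) reach $O(\log n)$ iterations with a multigrid method, and prove a lower bound for backfitting itself. We know of no lower bound that covers all algorithms for additive models. It turns out that $\log n$ is not the answer here, because a bounded density restricts which linear systems can arise.

**Our contributions.**

- **A lower bound for every booster.** We bound the error of any randomized algorithm that accesses the data through residual histograms, whatever its trees, step sizes or post-processing (Theorem 4.2). The hard designs can be arbitrarily close to uniform.
- **Matching algorithms.** A signed average of ordinary boosting iterates is optimal for one model, and random sketching is optimal for many. Boulevard averaging needs $n^{\Omega(1)}$ rounds, and every fixed linear schedule needs $\Omega(\log n)$ (Proposition 4.5).
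- **Consequences for inference.** We carry the upper bound to a finite sample, and show that intervals of the optimal width lose all coverage if boosting stops too early (Theorems 5.1 and 5.2).

No proof below uses a theorem of Fang et al.

## 2 Setup and Notation

Fix $0<c_1<1<c_2$ and $L,\sigma>0$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on these four numbers.

**Assumption 2.1 (Lipschitz additive model).** Let $p\ge2$. The covariate $X\in[0,1]^p$ has a density $c_1\le\mu\le c_2$, and
$$Y=f(X)+\epsilon,\qquad f(x)=\beta+\sum_{k=1}^p f_k(x_k).$$
Here $|\beta|\le1$, each $f_k$ is $L$-Lipschitz with $\mathbb Ef_k(X_k)=0$, and $\epsilon\sim N(0,\sigma^2)$ is independent of $X$.

This is the model of Fang et al. on the unit cube, with Gaussian noise. Write $\mathcal P$ for the class of such laws. The loss of an estimate is $\mathcal L=\sum_k\int_0^1(\hat f_k-f_k)^2$.

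**Definition 2.2 (Histogram booster).** A booster chooses $m$, divides each axis into equal bins $I_1,\dots,I_m$, and is told the bin frequencies of each feature. A *query* is an additive function $g$ whose components are constant on bins. Its *answer* is the table
$$R_g(k,j)=\mathbb E\big[(Y-g(X))\,\mathbf 1\{X_k\in I_j\}\big],\qquad k\le p,\ j\le m.$$
In each of $B$ rounds the booster submits at most $q$ queries. These may depend on all earlier answers and on a random seed. It then outputs arbitrary functions $\hat f_1,\dots,\hat f_p$. We call $q$ its *width*.

One answer contains everything needed to grow a histogram tree on every feature. The three algorithms of Fang et al. thus have width one. For their leave-one-out algorithm, one adds back the feature's own fit using the bin frequencies.

**Sources of histograms.** We consider three ways of computing $R_g$.

1. *Exact histograms* use the population expectation. A lower bound here applies to any algorithm that is correct whenever its answers are close to their expectations, as in the statistical query model (Kearns, 1998).
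2. A *reused sample* replaces all expectations by averages over the same $n$ observations.
3. *Fresh samples* use $n$ new observations for the initial frequencies, and $n$ more for each feature of each query. Bin counts are reported with each answer. This idealizes drawing a separate subsample for every tree.

Let $\mathcal E(B,q)$ be the infimum of the numbers $e$ such that some booster with exact histograms has $\mathbb P(\mathcal L\le e)\ge3/4$ for every law in $\mathcal P$.

**Bin space.** Let $\phi_k$ list an orthonormal basis of the centered bin-constant functions of feature $k$, with respect to its bin frequencies. Put
$$\phi=(1,\phi_1,\dots,\phi_p),\qquad \Sigma=\mathbb E\phi\phi^\top,\qquad b=\mathbb E\phi Y,\qquad \gamma^*=\Sigma^{-1}b.$$
The answer to the query $g=\phi^\top\gamma$ determines the vector $b-\Sigma\gamma$. We identify $g$ with $\gamma$. Unmarked norms are Euclidean or operator norms, and $P_V^\perp$ is the projector onto $V^\perp$. Set $\kappa=c_2/c_1$ and $K=4\kappa$.

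## 3 Algorithms

The first algorithm is ordinary parallel boosting with one leaf per bin, followed by a reweighting of its iterates.

**Algorithm 1 (Signed averaging, width one).**

1. Set $\gamma_0=0$.
2. For $t=0,\dots,B-1$, query $\gamma_t$ to obtain $r_t=b-\Sigma\gamma_t$, and set $\gamma_{t+1}=\gamma_t+r_t/K$.
3. Choose $w$ to minimize $\|\sum_tw_tr_t\|$ subject to $\sum_tw_t=1$ and $\|w\|_1\le(2K^2)^B$.
4. Output $\hat\gamma=\sum_tw_t\gamma_t$.

The second spends its extra width on learning $H=\Sigma-I$. Put $s=\lfloor q/8\rfloor$ and $m_0=\max\{1,\lfloor2s/p\rfloor\}$. Merge each feature's bins into $\min\{m,m_0\}$ nearly equal cells. Let $U$ be the space of additive functions that are constant on these cells, so that $\dim U\le2s$.

**Algorithm 2 (Sketch and correct, width $q\ge8$).** Set $\gamma_0=0$. For $t=1,\dots,B$:

1. Append $s$ standard Gaussian columns to a matrix $\Omega$ and $4s$ to a matrix $\Psi$. Query these columns and $\gamma_{t-1}$. If $t=1$, also query a basis of $U$.
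2. Let $Q$ be an orthonormal basis of the range of $H\Omega$, and set $H_t=Q(\Psi^\top Q)^+(H\Psi)^\top$.
3. Set $\Sigma_t=\Sigma P_U+(I+H_t)P_U^\perp$ and $\gamma_t=\gamma_{t-1}+\Sigma_t^{+}(b-\Sigma\gamma_{t-1})$.

Output $\hat\gamma=\gamma_B$. The query $\gamma_0=0$ reveals $b$, so every matrix product above can be computed from the answers.

**Comparison to earlier methods.** Both algorithms are built from known parts. Step 3 of Algorithm 1 is minimal-residual extrapolation, regularized in the spirit of Scieur et al. (2016). Its analysis follows the superlinear convergence argument of Winther (1980). Algorithm 2 combines a single-pass sketch (Tropp et al., 2017) with a coarse-grid correction (Atkinson, 1973).

## 4 Theory

The density bounds control both the conditioning of $\Sigma$ and the total amount of dependence between features.

**Lemma 4.1 (Geometry of the design).** For all $p$ and $m$, we have $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\|\Sigma-I\|_F\le3\kappa$.

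In particular, parallel updates are stable at a learning rate that depends only on $c_2/c_1$. Our main result is the following.

**Theorem 4.2 (Rounds and width).** Let $\Phi=p\min\{1,p/q\}^2(qB)^{-B}$. For all $p\ge2$ and $q,B\ge1$,
$$C^{-B}\,\Phi\ \le\ \mathcal E(B,q)\ \le\ C^{B}\,\Phi .$$

**Corollary 4.3 (Cost of the statistical rate).** Put $\Lambda=\log n/\log(q\log n)$. The following hold uniformly in $p$.

(a) If $q=n^{o(1)}$, the least $B$ with $\mathcal E(B,q)\le pn^{-2/3}$ is $(2/3+o(1))\Lambda$.

(b) If $B$ is fixed, the least such $q$ is of order $\min\{n^{2/(3B)},(p^2n^{2/3})^{1/(B+2)}\}$.

A constant number of parallel models therefore saves nothing to first order, and a polylogarithmic number saves only a constant factor. For fixed $p$, finishing in one round takes $\Theta(n^{2/9})$ models.

**The hard problem.** We prove the lower bound by embedding a random linear system in an additive model. Let $\pi_0(a)\propto(1-a^2)^6$ be a density on $[-1,1]$.

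**Proposition 4.4 (A hard system with bounded entries).** Let $0<\eta\le1/40$ and $0<\delta\le1/4$. Let $A$ be a symmetric $d\times d$ matrix and $z\in\mathbb R^d$, with $(A_{jk})_{j\le k}$ and $(z_j)$ independent draws from $\pi_0$. Put $\theta=(I+\eta A/d)^{-1}z$.

A randomized algorithm chooses subspaces $V_1\subseteq\dots\subseteq V_B$ in turn, with $\dim V_B\le\delta d$. After choosing $V_t$ it is shown $z$ and the restriction of $A$ to $V_t$. Then any output $\hat\theta$ satisfies
$$\frac1d\sum_{i=1}^d\mathbb P\big(|\hat\theta_i-\theta_i|\le\varepsilon\big)\le4\delta,\qquad \varepsilon=\Big(\frac{c\,\eta^2\delta^3}{\sqrt d}\Big)^{B},$$
where $c$ is an absolute constant.

Lower bounds for matrix–vector algorithms usually rely on a rotation-invariant matrix, whose unexplored part is again of the same type (Braverman et al., 2020). Our matrix must have bounded entries, since it becomes a density. We replace invariance by a Fisher information bound that survives adaptive conditioning. It shows that each round typically shrinks the distance from $\theta$ to the queried subspace by a factor of at most $O(\sqrt d)$.

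**Where existing schemes stand.** A two-feature example separates them from the optimum. Let $\chi(x)=\operatorname{sign}(x-1/2)$ and $\rho_0=\min\{1-c_1,c_2-1\}$.

**Proposition 4.5 (Fixed averaging is slow).** Take $p=2$, $\mu=1+\rho\chi(x_1)\chi(x_2)$ and $f_1(x)=-f_2(x)=L(x-1/2)$. Use exact histograms with $m$ even.

(a) Let $0<\rho\le\rho_0$. Run the leave-one-out Boulevard algorithm without clipping or final rescaling, using any trees whose splits include $1/2$. Then $\mathcal L\ge c_\rho B^{-2(1-\rho)}$ for some $c_\rho>0$.

(b) Suppose a booster's queries and output are linear combinations of earlier vectors $b-\Sigma\gamma$, with coefficients fixed in advance. Then $\mathcal L\ge c(\rho_0/2)^{2B}$ for some $|\rho|\le\rho_0$.

To reach loss $n^{-2/3}$, the first needs $\Omega(n^{1/(3-3\rho)})$ rounds. The second, which includes fixed learning-rate and momentum schedules, needs $\Omega(\log n)$.

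## 5 Inference and Computation

**Fitting a single sample.** Sampling adds only the statistical error to the upper bound.

**Theorem 5.1 (Reused sample).** Let $p=o(n^{1/6})$ and $m=\lceil n^{1/3}\rceil$. For all large $n$ and all $q,B$, one of Algorithms 1 and 2 satisfies
$$\mathbb P\big(\mathcal L\le Cpn^{-2/3}+C^B\Phi\big)\ge3/4$$
on a reused sample, for every law in $\mathcal P$.

No matching lower bound is possible for unrestricted algorithms on a reused sample in exact arithmetic. If the $pm$ bin values of $g$ are distinct powers of $1/(n+1)$, then the digits of $n(R_0-R_g)$ spell out every pairwise table of counts. Fresh samples remove this artifact.

**Confidence intervals.** An EBM displays a band around a whole curve. For a half-width $w$, we therefore consider the worst-case average coverage
$$\operatorname{cov}(w)=\inf_{\mathcal P}\int_0^1\mathbb P\big(|\hat f_1(x)-f_1(x)|\le w\big)\,dx .$$

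**Theorem 5.2 (Coverage).** Fix $p$ and $\zeta\in(0,1/3)$, and let $q=n^{o(1)}$.

(a) With exact histograms and $B\le(2/3-\zeta)\Lambda$, every booster has $\operatorname{cov}(n^{-1/3+\zeta/5})\to0$.

(b) With fresh samples and $B\le(1/3-\zeta)\Lambda$, the same holds for every booster that uses $m\le n^{1/3+o(1)}$ bins and queries with $\|g\|_\infty\le n^{o(1)}$.

(c) With fresh samples, $q=1$ and $B=\lceil2\Lambda/3\rceil$, some booster obeying the restrictions in (b) has $\mathcal L\le n^{-2/3+o(1)}$ with probability tending to one, uniformly over $\mathcal P$. Hence $\operatorname{cov}(w_n)\to1$ for some $w_n=n^{-1/3+o(1)}$.

The restrictions in (b) accommodate the bin count recommended by Fang et al. and their clipping of trees. The failure is in the center of the interval, so no method of estimating a standard error of order $n^{-1/3}$ can repair it.

## 6 Conclusion

The number of rounds used by a Boulevard EBM can be reduced from polynomial in $n$ to order $\log n/\log\log n$, and no further without added width. The leading constant is $2/3$ for exact histograms. For fresh samples we have shown only that it lies between $1/3$ and $2/3$.

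These bounds count rounds of squared-loss residual histograms. They do not restrict algorithms that tabulate pairs of features directly, and the constant in $C^B$ may matter at practical sample sizes. Interaction terms and other losses are natural next cases.

## References

- Atkinson, K. (1973). Iterative variants of the Nyström method for the numerical solution of integral equations. *Numer. Math.* 22.
- Bobkov, S., Chistyakov, G. and Götze, F. (2014). Fisher information and the central limit theorem. *Probab. Theory Relat. Fields* 159.
- Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.
- Breiman, L. and Friedman, J. (1985). Estimating optimal transformations for multiple regression and correlation. *JASA* 80.
- Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* 17.
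- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Dereziński, M., Epperly, E. and Meyer, R. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Fang, H., Tan, K., Pipping-Gamón, J. and Hooker, G. (2026). Statistical inference for explainable boosting machines. arXiv:2601.18857.
- Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.
- Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. *SIAM Review* 53.
- Kacham, P. and Woodruff, D. (2023). Lower bounds on adaptive sensing for matrix recovery. *NeurIPS*.
- Karbasi, A. and Larsen, K. G. (2024). The impossibility of parallelizing boosting. *ALT*.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.
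- Lou, Y., Caruana, R. and Gehrke, J. (2012). Intelligible models for classification and regression. *KDD*.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nori, H., Jenkins, S., Koch, P. and Caruana, R. (2019). InterpretML. arXiv:1909.09223.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.* 45.
- Scieur, D., d'Aspremont, A. and Bach, F. (2016). Regularized nonlinear acceleration. *NeurIPS*.
- Shamir, O. (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
- Tropp, J., Yurtsever, A., Udell, M. and Cevher, V. (2017). Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.* 38.
- Winther, R. (1980). Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.* 17.
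- Zhou, Y. and Hooker, G. (2022). Boulevard: regularized stochastic gradient boosted trees and their limiting distribution. *JMLR* 23.
- Zou, L. and Ding, L. (2024). Kernel multigrid: accelerate back-fitting via sparse Gaussian process regression. arXiv:2403.13300.

## Appendix A. Additional Literature

**Additive models.** Compactness of conditional expectation operators underlies the convergence theory of Breiman and Friedman (1985). Buja et al. (1989) treat backfitting as an iterative linear solver. Ferrere et al. (2026) obtain statistical minimax rates under dimension-free density bounds like ours, without restrictions on data access.

**Oracle lower bounds.** The deterministic theory for linear systems goes back to Nemirovski and Yudin (1983). Tradeoffs between rounds and queries are known for weak-to-strong classification boosting (Karbasi and Larsen, 2024) and low-rank matrix recovery (Kacham and Woodruff, 2023). Those results concern different oracles and different targets.

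## Appendix B. Convergence of the Algorithms

### B.1 Proof of Lemma 4.1

A variance is a minimum over constants of a mean squared deviation. The variance of any function under $\mu$ therefore lies between $c_1$ and $c_2$ times its variance under the uniform law. Variances of functions of different features add under the uniform law, so
$$\kappa^{-1}\sum_k\operatorname{Var}g_k(X_k)\le\operatorname{Var}\sum_kg_k(X_k)\le\kappa\sum_k\operatorname{Var}g_k(X_k).\tag{1}$$
This gives the spectral bounds.

Let $\mu_k$ and $\mu_{kl}$ be the marginal densities. The diagonal blocks of $\Sigma-I$ vanish, as do its first row and column. By Bessel's inequality in $L^2(\mu_k\otimes\mu_l)$, block $(k,l)$ has squared Frobenius norm at most $c_1^{-2}\int(\mu_{kl}-\mu_k\mu_l)^2$.

Put $u_k=\mu_k-1$ and $u_{kl}=\mu_{kl}-\mu_k-\mu_l+1$. These are mutually orthogonal projections of $\mu$ in $L^2([0,1]^p)$. Hence $\sum_k\int u_k^2+\sum_{k<l}\int u_{kl}^2\le\int\mu^2\le c_2$. Since $\mu_{kl}-\mu_k\mu_l=u_{kl}-u_ku_l$,
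$$\|\Sigma-I\|_F^2\le c_1^{-2}(4c_2+2c_2^2)\le9\kappa^2.\qquad\square$$

### B.2 The two algorithms

Call a symmetric matrix $\Sigma$ *regular* if $K^{-1}I\preceq\Sigma\preceq KI$ and $\|\Sigma-I\|_F\le K$.

**Lemma B.1.** Suppose $\Sigma$ is regular and each $r_t$ is observed with an error of norm at most $\tau$. Then Algorithm 1 gives $\|\hat\gamma-\gamma^*\|\le C^B(B^{-B/2}\|\gamma^*\|+\tau)$.

*Proof.* Put $N=I-\Sigma/K$. Since $\|N\|\le1$ and $\|\Sigma/K\|\le1$, induction gives $\|r_t-N^tb\|\le(t+1)\tau$.

Order the eigenvalues $\lambda_j$ by decreasing distance from $1$, padding the list with ones if necessary. Then $|\lambda_j-1|\le K/\sqrt j$. Let $\varphi(x)=\prod_{j<B}(1-x/\lambda_j)$. At any eigenvalue $x$ that is not a root of $\varphi$, we have $|1-x/\lambda_j|\le2K|\lambda_j-1|$ for each $j<B$. Thus
$$\|\varphi(\Sigma)\|\le(2K^2)^{B-1}\big/\sqrt{(B-1)!}\le C^BB^{-B/2}.$$

Expand $\varphi(x)=\sum_{t<B}w_t^*(1-x/K)^t$. The weights sum to $\varphi(0)=1$. As a polynomial in $1-x/K$, each factor of $\varphi$ has coefficients of $\ell_1$ norm at most $2K^2$. So $w^*$ is feasible, and comparing $w$ with $w^*$ gives
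$$\|b-\Sigma\hat\gamma\|\le\|\varphi(\Sigma)b\|+(2K^2)^B(B+1)\tau.$$
The claim follows from $\|\Sigma^{-1}\|\le K$ and $\|b\|\le K\|\gamma^*\|$. $\square$

**Lemma B.2.** There is a constant $q_0$ with the following property. If $\Sigma$ is regular and $q\ge q_0$, then with probability at least $9/10$ Algorithm 2 gives $\|\hat\gamma-\gamma^*\|\le C^B(qB)^{-B/2}\|P_U^\perp\gamma^*\|$.

*Proof.* Let $\Gamma$ have $N$ standard Gaussian columns. Let $Q$ be a fixed matrix with at most $N/4$ orthonormal columns, and put $R=(I-QQ^\top)H$. We use two standard Gaussian estimates (Davidson and Szarek, 2001; Halko et al., 2011, Section 10). With probability at least $1-2e^{-N/32}$,
$$\sigma_{\min}(\Gamma^\top Q)\ge\sqrt N/4\qquad\text{and}\qquad\|\Gamma^\top R\|\le\|R\|_F+2\sqrt N\|R\|.$$
On this event,
$$\|H-Q(\Gamma^\top Q)^+\Gamma^\top H\|=\|R-Q(\Gamma^\top Q)^+\Gamma^\top R\|\le9\|R\|+4K/\sqrt N.\tag{2}$$

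In round $t$, first apply (2) with $\Gamma=\Omega$ and with $Q$ the top $\lfloor st/4\rfloor$ singular vectors of $H$. Then $\|R\|\le2K/\sqrt{st}$. So $H$ is within $22K/\sqrt{st}$ of a matrix whose rows lie in the range of $H\Omega$. Since $H$ is symmetric, the matrix $Q$ used by the algorithm satisfies $\|(I-QQ^\top)H\|\le22K/\sqrt{st}$.

Now apply (2) to this $Q$ with $\Gamma=\Psi$, conditionally on $\Omega$. This gives $\|H_t-H\|\le200K/\sqrt{st}$. The bound holds for all $t$ except with probability $4\sum_{t\ge1}e^{-st/32}$, which is at most $1/10$ for large $q_0$.

We have $\Sigma_t-\Sigma=(H_t-H)P_U^\perp$. For large $q_0$ it follows that $\Sigma_t$ is invertible with $\|\Sigma_t^{-1}\|\le2K$. Finally,
$$\gamma_t-\gamma^*=\Sigma_t^{-1}(H_t-H)P_U^\perp(\gamma_{t-1}-\gamma^*).$$
Multiplying over $t$ bounds the error by $(400K^2)^B(s^BB!)^{-1/2}\|P_U^\perp\gamma^*\|$. $\square$

### B.3 Upper bound in Theorem 4.2

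Take cells that are unions of bins and have width at most $w$. Replace each $f_k$ by its conditional mean on the cells, and call the resulting model $\bar f=\phi^\top\bar\gamma$. By (1), $\mathbb E(f-\bar f)^2\le\kappa pL^2w^2$. Since $\phi^\top\gamma^*$ is the orthogonal projection of $f$, it follows that $\|\gamma^*-\bar\gamma\|^2\le Cpw^2$.

Apply this with a single cell, with the cells defining $U$, and with the bins themselves. We obtain, respectively,
$$\|\gamma^*\|^2\le Cp,\qquad\|P_U^\perp\gamma^*\|^2\le Cp\min\{1,p/q\}^2,\qquad\mathcal L\le C\|\hat\gamma-\gamma^*\|^2+Cp/m^2.\tag{3}$$
If $m\le m_0$, the middle quantity is zero. Now choose $m$ so that $p/m^2\le\Phi$. Use Lemma B.2 if $q\ge q_0$, and Lemma B.1 otherwise. $\square$

## Appendix C. Lower Bounds

### C.1 A small-ball inequality

Let $\iota(a)=(-\log\pi_0)''(a)=12(1+a^2)/(1-a^2)^2$. It has a finite second moment under $\pi_0$. The next lemma is a directional form of a standard fact: a density is bounded by the square root of its Fisher information (see Bobkov et al., 2014).

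**Lemma C.1.** Let $a$ have a density $\pi$ proportional to $\prod_j\pi_0(a_j)$ on an affine subspace, and let $\Delta\ne0$ be parallel to that subspace. Suppose a set $S$ meets each line $\{a+\lambda\Delta:\lambda\in\mathbb R\}$ in a set of $\lambda$-measure at most $l$. Then
$$\mathbb P(a\in S)\le\frac l2\Big(\mathbb E\sum_j\Delta_j^2\,\iota(a_j)\Big)^{1/2}.$$

*Proof.* The density is $C^2$ with compact support. On each line its maximum is at most half its total variation. Hence
$$\mathbb P(a\in S)\le\frac l2\int|\partial_\Delta\pi|\le\frac l2\Big(\int(\partial_\Delta\pi)^2/\pi\Big)^{1/2}.$$
Now use $(\partial_\Delta\pi)^2/\pi=\partial_\Delta^2\pi+\pi\sum_j\Delta_j^2\iota(a_j)$ and $\int\partial^2_\Delta\pi=0$. $\square$

### C.2 Proof of Proposition 4.4

Constants in this subsection are absolute. Put $H=\eta A/d$, so that $\|H\|\le\eta$ always. Let $\mathcal F_0$ be generated by the seed. Let $\mathcal F_t$ also include everything shown up to and including step $t$. Put $V_0=\{0\}$, $D_0=d$, and $D_t=\|P_{V_t}^\perp\theta\|$ for $t\ge1$.

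**The posterior.** Given $\mathcal F_t$, the matrix $A$ has density proportional to $\prod_{j\le k}\pi_0(A_{jk})$ on the affine space of symmetric matrices with the observed restriction to $V_t$. This follows by induction. The seed and $z$ are independent of $A$, and $V_{t+1}$ is $\mathcal F_t$-measurable. Conditioning on a fixed linear map restricts a density to a fiber.

**One step.** Suppose $D_t>0$ almost surely. Let $(u_i)$ be an $\mathcal F_t$-measurable orthonormal family with $\|P_{V_t}^\perp u_i\|^2\ge1/2$, and let $(y_i)$ be $\mathcal F_t$-measurable numbers. We claim that for every $x>0$,
$$\mathbb E\,\#\{i:|\langle u_i,\theta\rangle-y_i|\le xD_t/d\}\le Cxd/\eta.\tag{4}$$

For $t=0$, condition on $A$ and the seed, and move $z$ in the direction $u_i$. The derivative of $\langle u_i,\theta\rangle$ is $u_i^\top(I+H)^{-1}u_i\ge1/2$. Lemma C.1 bounds each probability by $Cx$.

For $t\ge1$, condition on $\mathcal F_t$ and define
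$$\bar H=\mathbb E[H\mid\mathcal F_t],\qquad\bar\theta=(I+\bar H)^{-1}z,\qquad r=P_{V_t}^\perp\bar\theta.$$
The matrix $\bar H-H$ vanishes on $V_t$, so $\theta-\bar\theta=(I+H)^{-1}(\bar H-H)r$. Thus, everywhere on the posterior support,
$$\|\theta-\bar\theta\|\le3\eta\|r\|\qquad\text{and}\qquad D_t\le2\|r\|.$$
In particular $r\ne0$. Put
$$v=r/\|r\|,\qquad w_i=P_{V_t}^\perp u_i,\qquad\Delta_i=w_iv^\top+vw_i^\top.$$
Each $\Delta_i$ is symmetric, vanishes on $V_t$, and has norm at most $2$. When $A$ moves in the direction $\Delta_i$, the derivative of $\langle u_i,\theta\rangle$ is $-(\eta/d)\,u_i^\top(I+H)^{-1}\Delta_i\theta$. We have
$$u_i^\top\Delta_ir=\|r\|\big(\|w_i\|^2+\langle w_i,v\rangle^2\big)\ge\|r\|/2.$$
Since $\Delta_i\theta=\Delta_ir+\Delta_i(\theta-\bar\theta)$, we also have
$$\big|u_i^\top(I+H)^{-1}\Delta_i\theta-u_i^\top\Delta_ir\big|\le\frac{2\eta+6\eta}{1-\eta}\|r\|\le\|r\|/4.$$
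The derivative is therefore at most $-\eta\|r\|/(4d)$ throughout the posterior support, which is convex. Within that support, the $i$th event in (4) meets each line in direction $\Delta_i$ in measure at most $16x/\eta$. By Lemma C.1, its conditional probability is at most $(8x/\eta)\sqrt{\mathcal I_i}$, where
$$\mathcal I_i=\mathbb E\Big[\sum_{j\le k}(\Delta_i)_{jk}^2\,\iota(A_{jk})\Bigm|\mathcal F_t\Big].$$

Bessel's inequality gives $\sum_i(w_i)_j^2\le1$, so $\sum_i(\Delta_i)_{jk}^2\le2(v_j^2+v_k^2)$. Consequently
$$\sum_i\mathcal I_i\le4\,\mathbb E[\Xi\mid\mathcal F_t],\qquad\Xi=\max_j\sum_k\iota(A_{jk}).$$
The variable $\Xi$ does not depend on the algorithm. Each of the $d$ row sums has mean and variance $O(d)$, so $\mathbb E\Xi\le Cd+\sqrt{d\cdot Cd}\le C'd$. By Cauchy–Schwarz, $\mathbb E\sum_i\sqrt{\mathcal I_i}\le\sqrt{4d\,\mathbb E\Xi}=O(d)$. This proves (4).

**Iteration.** For $t<B$, apply (4) to an orthonormal basis of $V_{t+1}^\perp$, with all $y_i=0$. This basis has at least $d/2$ elements. If $D_{t+1}\le xD_t/\sqrt d$, then at least $d/4$ of the numbers $|\langle u_i,\theta\rangle|$ are at most $2xD_t/d$. Markov's inequality gives
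$$\mathbb P\big(D_{t+1}\le xD_t/\sqrt d\big)\le Cx/\eta.$$
By induction, every $D_t$ is positive almost surely. The ratios $Z_t=D_{t-1}/(\sqrt d\,D_t)$ also satisfy $\mathbb E\sqrt{Z_t}\le C/\sqrt\eta$.

With probability at least $1-\delta$, the average of $\sqrt{Z_1},\dots,\sqrt{Z_B}$ is at most $C/(\delta\sqrt\eta)$. On that event, the arithmetic–geometric mean inequality gives
$$D_B/d=d^{-B/2}\prod_tZ_t^{-1}\ge\big(c\eta\delta^2/\sqrt d\big)^B.\tag{5}$$

**The output.** All but at most $2\delta d$ coordinate vectors satisfy $\|P_{V_B}^\perp e_i\|^2\ge1/2$. Apply (4) to these, with $t=B$, $y_i=\hat\theta_i$ and $x=c\eta\delta$, so that its right side is at most $\delta d$. The excluded coordinates contribute $2\delta$ to the average probability, the bound (4) contributes $\delta$, and the failure of (5) contributes $\delta$. $\square$

### C.3 Embedding the system in an additive model

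Choose positive integers $G,\ell,J$ such that $2G\ell\le p$, $\ell$ is odd, and either $\ell=1$ or $J=1$. Put $d=GJ$, and index $\mathbb R^d$ by pairs $(a,j)$ with $a\le G$ and $j\le J$.

Form $2G$ disjoint groups of $\ell$ features, labeled $(+,a)$ and $(-,a)$. Divide $[0,1]$ into $J$ equal cells, and put $\psi(x)=\sin(2\pi Jx)$. For a feature $k$ in group $(\pm,a)$ and a point $x$ in cell $j$, write $i(k,x)=(a,j)$.

Let $\omega=2^{1-\ell}\binom{\ell-1}{(\ell-1)/2}$ be the common degree-one Fourier coefficient of the majority of $\ell$ signs. It satisfies $1/2\le\ell\omega^2\le1$ (O'Donnell, 2014). Put
$$\alpha=\rho_0/20,\qquad\eta=\alpha\ell\omega^2/2\in[\alpha/4,\,1/40].$$

**Lemma C.2.** Let $A$ be symmetric with entries in $[-1,1]$. There is a density $c_1\le\mu\le c_2$, depending only on the grouped features, such that
$$\mu_{kl}(x,x')=1+\frac{\alpha\omega^2}{G}A_{i(k,x),\,i(l,x')}\,\psi(x)\psi(x')$$
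whenever $k$ and $l$ lie in groups of opposite signs. All other one- and two-dimensional marginals are uniform.

*Proof.* Fix the cell of every feature. Since $\ell=1$ or $J=1$, all features in a group $(\pm,a)$ share one cell $j_{\pm,a}$. For $S\in\{\pm1\}^{2G}$, let
$$F_0(S)=\frac\alpha G\sum_{a,a'}A_{(a,j_{+,a}),(a',j_{-,a'})}S_{+,a}S_{-,a'}.$$
Under the uniform measure, $\|F_0\|_2\le\alpha$.

Bonami's inequality states that $\|Q\|_4\le3\|Q\|_2$ for polynomials $Q$ of degree at most two on the cube (O'Donnell, 2014). By Hölder's inequality, $\|Q\|_2\le9\|Q\|_1$. So the functional $Q\mapsto\mathbb E[F_0Q]$ has norm at most $9\alpha$ on this subspace of $L^1$. By Hahn–Banach, some function $F$ with $\|F\|_\infty\le9\alpha$ has the same Fourier coefficients as $F_0$ in degrees at most two.

Take independent signs, one per grouped feature, with means $\psi(x_k)$. Let $S$ list their majorities within groups, and set $\mu(x)=1+\mathbb EF(S)$. Then $|\mu-1|\le9\alpha\le\rho_0$.

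On each product of cells, $\mu-1$ is a multilinear polynomial in the values $\psi(x_k)$. Majority has no constant term, so the terms of degree at most two are exactly those displayed in the lemma. Since $\psi$ integrates to zero on each cell, terms of higher degree vanish from every marginal of dimension at most two. $\square$

Now draw $(A,z,\theta)$ as in Proposition 4.4, and use this density. For an amplitude $0<h\le L/(4\pi J)$, set $\beta=0$ and
$$f_k(x)=h\,\theta_{i(k,x)}\,\psi(x)$$
on grouped features, with $f_k=0$ on the rest. The absolute row sums of $\eta A/d$ are at most $\eta$, so $\|\theta\|_\infty\le2$. Also $\psi$ vanishes at the cell boundaries. Each $f_k$ is therefore centered and $L$-Lipschitz, and the law lies in $\mathcal P$.

**What a query reveals.** Let $k$ lie in a group of sign $\pm$. Since $\psi^2$ integrates to $1/(2J)$ on a cell,
$$\mathbb E[Y\mid X_k=x]=h\psi(x)\,(\theta+\eta A\theta/d)_{i(k,x)}=h\psi(x)\,z_{i(k,x)}.$$
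For any bounded additive $g=\sum_lg_l$,
$$\mathbb E[g(X)\mid X_k=x]=g_k(x)+\sum_{l\ne k}\int g_l+\frac{\alpha\omega^2}G\psi(x)\,(Av_g^\mp)_{i(k,x)},\tag{6}$$
where $(v_g^\pm)_{(a,j)}=\sum_{l\in(\pm,a)}\int_{\text{cell }j}g_l\psi$. For ungrouped features, neither conditional expectation depends on $(A,z)$.

Thus $z$, $Av_g^+$ and $Av_g^-$ determine the answer to $g$, for any binning. A booster with exact histograms is therefore an algorithm of the kind in Proposition 4.4, with $\dim V_B\le2qB$.

**Pointwise error.** Suppose $\dim V_B\le\delta d$. Fix $u\in(0,1)$ with $|\sin2\pi u|\ge\delta$, which excludes a set of measure at most $\delta$. Pick one feature $k_a$ from each positive group, and apply Proposition 4.4 to
$$\hat\theta_{(a,j)}=\hat f_{k_a}\big((j-1+u)/J\big)\big/(h\sin2\pi u).$$
Average over $u$ and the choices of $k_a$. For a uniformly random feature $k$ from the positive groups and a uniform $x\in[0,1]$, we get
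$$\mathbb P\big(|\hat f_k(x)-f_k(x)|\le h\delta\varepsilon\big)\le5\delta.\tag{7}$$
This probability includes the draw of $(A,z)$.

### C.4 Lower bound in Theorem 4.2

Take $\delta=1/50$, $d_0=100qB$ and $p_0=\lfloor p/2\rfloor$.

- If $d_0\ge p_0$, take $G=p_0$, $\ell=1$ and $J=\lceil d_0/p_0\rceil$.
- Otherwise take $G=d_0$, $J=1$, and let $\ell$ be the largest odd integer at most $p_0/d_0$.

In both cases $d_0\le d\le2d_0$ and $G\ell\ge p/9$. Also $1/J\ge c\min\{1,p/q\}/B$. Take $h=L/(4\pi J)$.

By (7) and Markov's inequality, with probability at least $4/5$ the error exceeds $h\delta\varepsilon$ on at least half of the pairs $(k,x)$. On that event,
$$\mathcal L>\tfrac12G\ell\,(h\delta\varepsilon)^2\ge C^{-B}\Phi.$$
The same probability bound must then hold for some fixed $(A,z)$. $\square$

*Proof of Corollary 4.3.* If $q=n^{o(1)}$, then $\Lambda\to\infty$. For $B\sim a\Lambda$ with $a>0$ fixed, we have $B\log(qB)\sim a\log n$ and $C^B=n^{o(1)}$. Hence $\mathcal E(B,q)=pn^{-a+o(1)}$, which gives (a). For fixed $B$, we have $\mathcal E(B,q)\asymp p\min\{q^{-B},p^2q^{-B-2}\}$, which gives (b). $\square$

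### C.5 Proof of Proposition 4.5

Put $e_k=\int\chi\,(f_k-\hat f_k)$ and $e=e_1-e_2$. Then $\mathcal L\ge e^2/2$, and $e=L/2$ at the zero model.

(a) In round $t$, the algorithm fits a tree $T_1$ on feature $1$ to $Y-\hat f_2(X_2)$ and centers it. It replaces $\hat f_1$ by $(1-1/t)\hat f_1+T_1/t$, and updates feature $2$ in the same way in parallel. Since $\chi$ is centered and constant on leaves, $\int\chi T_1=\int\chi f_1+\rho e_2$. The symmetric identity holds for $T_2$. Round $t$ therefore multiplies $e$ by $1-(1-\rho)/t$. The product of these factors over $t\le B$ is of order $B^{-(1-\rho)}$.

(b) By induction, $\gamma^*-\hat\gamma=\varphi(\Sigma)\gamma^*$ for a fixed polynomial $\varphi$ of degree at most $B$ with $\varphi(0)=1$. The function $\chi(x_1)-\chi(x_2)$ is an eigenvector of $\Sigma$ with eigenvalue $1-\rho$, and its inner product with $b$ is $(1-\rho)L/2$. So $e=\varphi(1-\rho)L/2$. The extremal property of Chebyshev polynomials gives $\max_{|\rho|\le\rho_0}|\varphi(1-\rho)|\ge(\rho_0/2)^B$. $\square$

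## Appendix D. Finite Samples

### D.1 Proof of Theorem 5.1

Keep $\phi$, $\Sigma$ and $\gamma^*$ for the population quantities. Let $\mathbb E_n$ denote the sample mean, and put $\hat\Sigma=\mathbb E_n\phi\phi^\top$. Since $\|\phi\|^2\le Cpm$,
$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le C(pm)^2/n\to0.$$

Let $\bar\phi_k$ and $S_k$ be the sample mean and covariance of $\phi_k$. Up to rotation, the booster's basis has blocks $S_k^{-1/2}(\phi_k-\bar\phi_k)$. It thus equals $T\phi$ for a matrix $T$ with $\|T-I\|_F\le C\|\hat\Sigma-\Sigma\|_F$, whenever the right side is small. By Lemma 4.1, with probability tending to one, both $T\hat\Sigma T^\top$ and $T\Sigma T^\top$ are regular and $\|T^{\pm1}\|\le2$.

In population coordinates, the least squares fit $\tilde\gamma$ satisfies
$$\tilde\gamma-\gamma^*=\hat\Sigma^{-1}\,\mathbb E_n\big[\phi\,(Y-\phi^\top\gamma^*)\big].$$
The sample mean on the right is centered, with second moment at most $Cpm(1+p/m^2)/n$. So $\|\tilde\gamma-\gamma^*\|^2\le Cpn^{-2/3}$ with probability at least $0.95$.

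Apply Lemma B.1 or B.2 to the empirical system, whose solution is $\tilde\gamma$. Using (3) and the boundedness of $C^BB^{-B}$, we obtain
$$\|\hat\gamma-\gamma^*\|^2\le C^B\Phi+Cpn^{-2/3}.$$

It remains to account for empirical centering, which shifts component $k$ by $\bar\phi_k^\top\hat\gamma_k$. The squares of these shifts sum to at most
$$2\sum_k(\bar\phi_k^\top\gamma_k^*)^2+2\max_k\|\bar\phi_k\|^2\,\|\hat\gamma-\gamma^*\|^2.$$
The first term has mean $O(p/n)$, and $\max_k\|\bar\phi_k\|\to0$ in probability. The theorem now follows from the last bound in (3). $\square$

### D.2 Proof of Theorem 5.2

For (a) and (b), fix $\delta\in(0,1/4]$. Use Section C.3 with $G=\ell=1$ and $J=d=\lceil4qB/\delta\rceil$, placing feature $1$ in the positive group and feature $2$ in the negative group. If $B\le a\Lambda$, then $d=O(q\log n)$ and $\varepsilon\ge n^{-a/2-o(1)}$.

**Part (a).** Take $h=L/(4\pi J)=n^{-o(1)}$. Then $h\delta\varepsilon\ge n^{-1/3+\zeta/2-o(1)}$. By (7), the coverage is eventually at most $5\delta$. Since $\delta$ was arbitrary, it tends to zero.

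**Part (b).** Take $h=n^{-1/6-\zeta/4}$, so that $h\delta\varepsilon\ge n^{-1/3+\zeta/4-o(1)}$. We show that the sampled answers can be simulated from matrix–vector products. Let $1\le M=n^{o(1)}$ bound the queries.

The bin counts are multinomial with uniform probabilities, whatever $(A,z)$ is. Given the counts, the residual sums in different bins are independent. In a bin $I$ of feature $k$ with count $N\ge1$, the sum equals
$$N\,\mathbb E[Y-g\mid X_k\in I]+\sqrt N\,(S_N+\sigma Z).$$
Here $S_N$ is $N^{-1/2}$ times a sum of $N$ independent centered copies of $f-g$ given $X_k\in I$, and $Z$ is an independent standard normal.

The simulation replaces $S_N$ by a draw from $N(0,v_0)$, where $v_0=\operatorname{Var}(g\mid X_k\in I)$. Only features $1$ and $2$ are dependent, and $g_k$ is constant on $I$. So $v_0$ is determined by (6), applied to $g$ and to $g_1^2+g_2^2$. The simulated booster therefore has $\dim V_B\le4qB$, and (7) applies to it.

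To compare the two transcripts we use the following bound of Rio (2009). For i.i.d. centered summands $\xi$ of variance $v>0$, the quadratic Wasserstein distance satisfies
$$W_2^2\big(S_N,N(0,v)\big)\le C\,\mathbb E\xi^4/(vN).$$
Here $|\xi|\le CM$ and $|\sqrt v-\sqrt{v_0}|\le\|f\|_\infty\le4h$. Hence $W_2^2(S_N,N(0,v_0))\le C(M^2/N+h^2)$, and this also holds when $v=0$.

By joint convexity of Kullback–Leibler divergence, adding $\sigma Z$ to both variables makes their divergence at most $W_2^2/(2\sigma^2)$. Also $\mathbb E[\mathbf 1\{N\ge1\}/N]\le2m/n$. The chain rule now bounds the divergence between the full transcripts by
$$CpqB\,\big(M^2m^2/n+mh^2\big)\to0,$$
uniformly in $(A,z)$. By Pinsker's inequality, (7) holds for the real booster up to $o(1)$. We conclude as in (a).

**Part (c).** Run Algorithm 1 with $m=\lceil n^{1/3}\rceil$, in the basis $T\phi$ given by the initial frequencies $\nu_{kj}$. By Section D.1, its matrix $T\Sigma T^\top$ is regular with probability tending to one.

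The update to component $k$ on bin $j$ is $K^{-1}\big(R_g(k,j)/\nu_{kj}-\sum_{j'}R_g(k,j')\big)$. With probability tending to one, every observed bin frequency is at most $2\nu_{kj}$ and every sampled $|Y|$ is at most $\log n$. The successive queries then satisfy $\|g^{(t+1)}\|_\infty\le C_p(\|g^{(t)}\|_\infty+\log n)$, where $C_p\ge2$ may depend on $p$. They are therefore bounded by $M=C_p^{B+1}\log n=n^{o(1)}$. Let the booster stop if this bound would be violated.

Each answer then has conditional mean squared error at most $C_p'mM^2/n$. By Markov's inequality and a union bound, Lemma B.1 applies with $\tau=n^{-1/3+o(1)}$, with probability tending to one. Since $C^B=n^{o(1)}$ and $B^{-B/2}=n^{-1/3+o(1)}$, we get $\|\hat\gamma-\gamma^*\|\le n^{-1/3+o(1)}$.

The loss bound follows from (3) and the centering estimate in Section D.1. The coverage claim follows by Markov's inequality in $x$. $\square$
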